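# THE COMPLEXITY OF A LARGE-UPDATE ALGORITHM FOR LINEAR OPTIMIZATION AS A FUNCTION OF THE WEIGHT OF ITS TRIGONOMETRIC BARRIER TERM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel function of Kheirfam and Moslemi is the sum of $(t-1)^2$ and a trigonometric barrier term, and each summand is minimal at $t=1$. The barrier term can therefore be given any weight $\lambda\in[0,1]$. We study the resulting large-update algorithm, with a line search restricted to a fixed fraction $\gamma<1$ of the way to the boundary. For every $\xi>0$, the worst-case number of inner iterations after one update lies between $c\min\{\lambda^{-1/2+\xi},e^{cn}\}$ and $Cn^{3/4}\lambda^{-1/2}$, where $c>0$ depends on $\xi$. Thus the exponent $1/2$ is optimal, and the number is polynomially bounded in $n$ exactly when $1/\lambda$ is. For $\lambda=0$ the algorithm still terminates on every strictly feasible problem, but one update from the central path can cost exponentially many iterations.

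**Keywords:** Kernel function, Interior-point algorithm, Linear optimization, Line search, Lower bound.

**MSC:** 90C05, 90C51.

## 1. INTRODUCTION

We deal with the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

where $x\in\mathbb R^n$ and $A$ has full row rank, together with its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

A large-update interior-point method (IPM) reduces the barrier parameter $\mu$ by a constant factor and then recenters. Peng et al. [13] and Bai et al. [3] showed how a kernel function provides both the search direction and the proximity measure for recentering. El Ghami et al. [8] obtained the iteration bound $O(n^{3/4}\log\frac n\varepsilon)$ with a trigonometric barrier term. Kheirfam and Moslemi [9] proved the same bound for $t^2-2t+1/\sin\frac{\pi t}{1+t}$.

In the logarithmic kernel $\frac{t^2-1}2-\log t$, and in most others, the slopes of the growth term and the barrier term must cancel at $t=1$. This fixes their relative weight. The barrier term of [9] is invariant under $t\mapsto1/t$, so it is stationary at $t=1$ by itself. Hence

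$$\psi_\lambda(t)=(t-1)^2+\lambda\varphi(t),\qquad \varphi(t)=\frac1{\sin\frac{\pi t}{1+t}}-1,$$

defines an algorithm for every $\lambda\in[0,1]$. The case $\lambda=1$ is the kernel of [9]. The case $\lambda=0$ gives the direction of Darvay [5], which yields polynomial algorithms when the iterates are kept in a suitable neighborhood of the central path [5, 6].

We ask how much of the barrier term is needed. Let $K(n,\lambda)$ be the worst-case number of inner iterations after one update, when each step minimizes the proximity over a fixed fraction $\gamma<1$ of the way to the boundary. We prove that, for every $\xi>0$,

$$c\min\{\lambda^{-1/2+\xi},e^{cn}\}\ \le\ K(n,\lambda)\ \le\ Cn^{3/4}\lambda^{-1/2}.$$

We also prove that the algorithm terminates for $\lambda=0$, without any nondegeneracy assumption. So the barrier term is needed for polynomial complexity but not for convergence. In contrast, long-step affine scaling can converge to a nonoptimal point [11].

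The exponential lower bound holds, also under exact line search, for every strictly convex kernel that has finite slope at the origin and satisfies the growth condition (1) below. This includes the finite barrier of Bai et al. [2] when its parameter is fixed.

The closest lower bounds known to us are the following. For a constant-factor reduction of the gap or of $\mu$, Todd and Ye [15] showed that long-step methods can need order $n^{1/3}$ iterations. Mut and Terlaky [12], building on Deza et al. [7], obtained $n^{1/2-\xi}$ for a predictor-corrector method. The exponential bound of Allamigeon et al. [1] concerns an extremely large range of $\mu$. Our bound concerns a single constant-factor update, which a small-update method covers in $O(\sqrt n)$ steps [14]. The delay is created by the long steps themselves. Our instances use a chain of reflections, a device that we take from the polyhedral constructions of Ben-Tal and Nemirovski [4] and of Kaibel and Pashkovich [10].

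Section 2 describes the algorithm, and Section 3 gives the properties of $\psi_\lambda$. Section 4 proves the upper bound and the termination theorem. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2. THE PRIMAL-DUAL ALGORITHM

We assume that (P) and (D) are strictly feasible. Products and functions of vectors are taken componentwise, and $e$ is the all-one vector. We call $\psi\in C^2(0,\infty)$ a *kernel* if $\psi(1)=\psi'(1)=0$, $\psi''>0$, and

$$t-1\le\psi'(t)<2t\qquad(t\ge1).\tag{1}$$

We do not require $\psi(0+)=\infty$. Put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad h=-\tfrac12\psi',\qquad \delta=\|h(v)\|.$$

The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=2\mu\,v\,h(v).\tag{2}$$

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal and have sum $2h(v)$. Hence $\|d_x\|^2+\|d_s\|^2=4\delta^2$.

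Let $\bar\alpha\in(0,\infty]$ be the step size at which the boundary is reached. A step of size $\alpha<\bar\alpha$ replaces $v$ by

$$v(\alpha)=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}.\tag{3}$$

Each $v_i(\alpha)$ is concave, has initial slope $h(v_i)$, and differs from $v_i$ by at most $\alpha\max\{|d_{xi}|,|d_{si}|\}$. For $f(\alpha)=\Psi(v(\alpha))-\Psi(v)$ we have

$$f'(\alpha)=-2\sum_ih(v_i(\alpha))\,v_i'(\alpha),\qquad f'(0)=-2\delta^2.\tag{4}$$

**Algorithm 1**

```
Input: ε > 0, θ in (0,1), τ ≥ 1, γ in (0,1];
       μ = 1 and a strictly feasible (x,y,s) with Ψ(v) ≤ τ.
while nμ > ε do
    μ := (1 − θ)μ;
    while Ψ(v) > τ do
        solve (2);
        let α be any minimizer of f on [0, min{1, γᾱ}];
        (x,y,s) := (x,y,s) + α(Δx,Δy,Δs);
    end
end
```

The choice $\gamma=1$ is exact line search, and it also preserves strict feasibility. Indeed, (1) gives $v+\alpha h(v)>0$ for $\alpha\le1$. So if $\bar\alpha\le1$, each vanishing $v_i(\alpha)^2$ has a simple zero at $\bar\alpha$, and $f'(\alpha)\to+\infty$ there.

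For the chosen step, both factors in (3) are at least $(1-\gamma)v_i$, and the larger is at least $v_i+\alpha h(v_i)$. Thus the new vector $v^+$ satisfies

$$v_i^+\ge(1-\gamma)v_i,\qquad (v_i^+)^2\ge(1-\gamma)\,\alpha\,v_i\,h(v_i).\tag{5}$$

Throughout, $\theta$, $\gamma$ and $\tau_0$ are fixed, and $1\le\tau\le\tau_0n$. In estimates, $c$ and $C$ are positive constants that depend only on these three parameters, unless stated otherwise. Within one inner loop we rescale $x$ and $s$ so that $\mu=1$.

We define $K(n,\lambda)$ as the supremum of the length of an inner loop for $\psi_\lambda$, over all problems with $n$ variables and all inputs.

## 3. THE WEIGHTED KERNEL FUNCTION

**Lemma 1.** *For $0\le\lambda\le1$, the function $\psi_\lambda$ is a kernel with $\psi_\lambda''\ge2$. Moreover,*

$$\varphi''(t)\le Ct^{-3}\ \ (t>0),\qquad 0\le-\varphi'(t)\le Ct^{-2}\ \ (t\le1),\qquad -\varphi'(t)\ge ct^{-2}\ \ (t\le\tfrac12).$$

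*In particular, $h(t)\ge1-t$ for $t\le1$, while $h(t)\le C$ and $|(th(t))'|\le C(1+t)$ for $t\ge\sqrt\lambda$.*

**Proof.** On $(0,\pi)$ we have $1/\sin z=1/z+\sum_{k\ge1}b_kz^{2k-1}$ with all $b_k>0$. Since $\sin\frac{\pi t}{1+t}=\sin\frac\pi{1+t}$,

$$\varphi(t)=\frac{1+t}\pi-1+\sum_{k\ge1}b_k\Big(\frac\pi{1+t}\Big)^{2k-1}.$$

Hence $\varphi''>0$, $\varphi'<1/\pi$, and $\varphi''(t)=O(t^{-3})$ at infinity. Also $\varphi(1)=\varphi'(1)=0$, and $\varphi(t)-1/(\pi t)$ is analytic at $0$. These facts give (1) and the displayed bounds. The last assertions follow from $h(t)=1-t-\lambda\varphi'(t)/2$. ∎

## 4. ANALYSIS OF THE ALGORITHM

### 4.1. Iteration bound for positive weight

We follow the scheme of [3, 9]. For small $\lambda$ the function $\psi_\lambda$ is not exponentially convex, so we estimate $f''$ directly.

**Theorem 2.** *For $0<\lambda\le1$ and $0<\gamma\le1$, we have $K(n,\lambda)\le Cn^{3/4}\lambda^{-1/2}$. Hence Algorithm 1 performs $O(\lambda^{-1/2}n^{3/4}\log\frac n\varepsilon)$ iterations.*

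**Proof.** Since $\psi_\lambda''\ge2$, we have $\|v-e\|^2\le\Psi\le\delta^2$. So $\delta\ge1$ in the inner loop. By Lemma 1 and $h(v_i)\le\delta$, every $v_i$ is at least $\nu:=c\sqrt{\lambda/\delta}$, with $c\le\frac12$.

Let $\alpha\le\gamma\nu/(4\delta)$. Such a step is allowed, and both factors in (3) lie in $[v_i/2,3v_i/2]$. Differentiating (3) gives

$$v_i'(\alpha)^2\le C(d_{xi}^2+d_{si}^2),\qquad 0\le-v_i''(\alpha)\le C(d_{xi}^2+d_{si}^2)/\nu .$$

By Lemma 1,

$$f''(\alpha)=\sum_i\big[\psi_\lambda''(v_i(\alpha))v_i'(\alpha)^2+\psi_\lambda'(v_i(\alpha))v_i''(\alpha)\big]\le\frac{C\delta^2}{\nu}\Big(1+\frac\lambda{\nu^2}\Big)\le\frac{C\delta^3}\nu .$$

By (4), a step of size $c\nu/\delta$ therefore decreases $\Psi$ by at least $c\nu\delta\ge c\sqrt\lambda\,\Psi^{1/4}$. The line search does at least as well, so $\Psi^{3/4}$ decreases by at least $c\sqrt\lambda$ in each iteration.

For $\beta\ge1$, condition (1) gives $\psi_\lambda(\beta t)\le\psi_\lambda(t)+\beta^2t^2$. Thus, just after an update,

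$$\Psi\le\tau+\frac{(\sqrt n+\sqrt\tau)^2}{1-\theta}\le Cn.$$

This proves the bound on $K(n,\lambda)$. The number of updates is $O(\log\frac n\varepsilon)$. ∎

### 4.2. Termination without the barrier term

**Theorem 3.** *For $\lambda=0$ and $\gamma<1$, Algorithm 1 terminates on every strictly feasible problem.*

**Proof.** In this proof, constants may depend on the run. Suppose that an inner loop is infinite, with step sizes $\alpha_k>0$. Here $h(v)=e-v$, and $\Psi=\delta^2$ decreases. So $v$, $d_x$ and $d_s$ are bounded.

For a nonempty index set $Z$, put $G=\sum_{i\in Z}v_i^2$ and $R=\sum_{i\in Z}v_i(1-v_i)$. If $G\le\frac14$, then $2R\ge\sqrt G$, and (5) gives

$$G^+\ge G\quad\text{whenever}\quad\alpha\ge\frac{2\sqrt G}{1-\gamma}.\tag{6}$$

In all cases $G^+\ge(1-\gamma)^2G$.

*Case 1: the vectors $v$ have a limit point in $\{0,1\}^n$.*

Let $Z$ be its zero set. Then $\Psi$ decreases to $|Z|\ge\tau$. By orthogonality and $d_{xi}d_{si}\le(1-v_i)^2$,

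$$G^+\ge G+2\alpha R-\alpha^2\sum_{i\notin Z}(1-v_i)^2\ge G+2\alpha R-\alpha^2\big(\Psi-|Z|+2\sqrt{nG}\big).$$

Together with (6), this gives $G^+\ge G$ whenever $k$ is large and $G$ is below a fixed threshold. So $G$ stays bounded away from zero, a contradiction.

*Case 2: there is no such limit point.*

For some $\vartheta>0$, every late iterate then has a coordinate $v_i$ at distance at least $\vartheta$ from $\{0,1\}$. We first show that $\sum\alpha_k<\infty$.

Let $\alpha\le\sigma\alpha_k$, with $\sigma$ small and fixed. Since $d_{xi},d_{si}\ge-v_i/\alpha_k$, we have $-C\sigma v_i\le\alpha d_{xi}d_{si}\le C\sigma$. Also

$$v_i'(\alpha)=\frac{v_i(1-v_i)+\alpha d_{xi}d_{si}}{v_i(\alpha)}.$$

So an index with $v_i<\sqrt\sigma$ contributes at most $0$ to (4), and any other index contributes $-2(1-v_i)^2+O(\sqrt\sigma)$. Hence $f'(\alpha)\le-\vartheta^2$, and step $k$ decreases $\Psi$ by at least $\sigma\vartheta^2\alpha_k$. This proves summability.

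Write $T=T_k=\sum_{l\ge k}\alpha_l$. Then $v$ converges to some $\bar v$, and $v-\bar v=O(T)$. Let $Z$ be the zero set of $\bar v$. It is nonempty, since otherwise $f''$ would be bounded on a fixed interval of allowed steps, and $\Psi$ would decrease by a fixed amount in each iteration. Thus

$$0<G\le CT^2.\tag{7}$$

The iterates are bounded, because $x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0$ for the first iterate $(x^0,s^0)$. For $i\notin Z$, the relative changes of $x_i$ and $s_i$ are $O(\alpha_k)$. So these variables are within $O(T)$ of positive limits.

For a limit point $(\bar x,\bar s)$, put $E=\sum_{i\in Z}(\bar x_is_i+\bar s_ix_i)$. From $(x-\bar x)^T(s-\bar s)=0$ we get

$$E=G+\sum_{i\notin Z}(x_i-\bar x_i)(s_i-\bar s_i).$$

So $E$ does not depend on the limit point. Consequently, for $i\in Z$, we have $s_i\le CE$ if some limit point has $\bar x_i>0$, and $x_i\le CE$ if some limit point has $\bar s_i>0$. Choosing the limit point nearest to $(x,s)$ now gives $E\le G+o(1)E$. Hence $E\le\frac32G$ for large $k$.

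Put $\hat x=x+T\Delta x-\bar x$ and $\hat s=s+T\Delta s-\bar s$. These vectors are orthogonal. For $i\notin Z$, summing the increments of $v_i^2$ over the remaining steps gives $\bar v_i^2-v_i^2=2Tv_i(1-v_i)+O(T^2)$. Therefore

$$s_i\hat x_i+x_i\hat s_i=2Tv_i(1-v_i)+v_i^2-\bar v_i^2+(x_i-\bar x_i)(s_i-\bar s_i)=O(T^2).$$

It follows that $\hat x_i\hat s_i\le(s_i\hat x_i+x_i\hat s_i)^2/(4v_i^2)\le CT^4$ for $i\notin Z$.

Let $G(\cdot)$ and $E(\cdot)$ denote $\sum_{i\in Z}x_is_i$ and $E$ along the whole search line. The first is quadratic and the second is affine. We have shown that

$$G(T)-E(T)=\sum_{i\in Z}\hat x_i\hat s_i\ge-CT^4.$$

With $\alpha=\alpha_k$ and $a=\alpha/T$, we also have

$$G^+=(1-a^2)G+2\alpha(1-a)R+a^2G(T),\qquad (1-a)E+aE(T)=E(\alpha)\ge0 .$$

Combining these relations with $E\le\frac32G$ gives

$$G^+\ge(1-a)\big(1-\tfrac a2\big)G+\alpha(1-a)\sqrt G-C\alpha^2T^2.\tag{8}$$

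We claim that $G^+\ge(1-a)^{3/2}G$ for large $k$. This is clear if (6) applies or if $1-a\le(1-\gamma)^2$. Otherwise the second term of (8) dominates the third, because $T\to0$, and the claim follows from $1-\frac a2\ge\sqrt{1-a}$.

Since $T_{k+1}=(1-a)T_k$, the positive quantity $G/T^{3/2}$ is eventually nondecreasing. This contradicts (7). ∎

## 5. LOWER BOUNDS

We build a chain of gates. Each gate outputs $\sqrt{u^2+v^2}$ from its input $u$, so it acts as an absolute value when its coordinate $v$ is small. Oscillations of the early gates, traversed with long steps, make the coordinates of the later gates small. These gates then generate finer oscillations, and the process repeats.

Until Section 5.3, $\psi$ is any kernel, and the constants do not depend on it.

### 5.1. The problems and their step sizes

Define $w_0>1$ by $n\psi(w_0)=\tau$, and put $w=w_0/\sqrt{1-\theta}$ and $w_1=(w+w_0)/2$. By (1),

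$$w\le C,\qquad w-w_1=w_1-w_0\ge c,\qquad \psi(w_1)\ge\tau/n+c.\tag{9}$$

We start on the central path with $v=w_0e$. The first inner loop then starts with $v=we$.

Let $m,S$ be positive integers with $2(m+S^2)\le n$. Take $m$ pairs of variables $(p_j,q_j)$, called *gates*, and $S^2$ pairs $(p_i',q_i')$, called *drivers*. Put

$$p_0=\frac1S\sum_ip_i',\qquad q_0=\frac1S\sum_iq_i',\qquad \rho_j=\frac{p_j+q_j}2,\qquad u_j=\frac{p_j-q_j}2\quad(0\le j\le m).$$

With $u_{m+1}:=u_0$, impose the $S^2+m$ equations

$$q_1'=\dots=q_{S^2}',\qquad u_{j+1}=\rho_j-o_j\quad(0\le j\le m).\tag{10}$$

The offsets $o_1,\dots,o_{m-1}$ and the initial value of $u_1$ are chosen in Section 5.2. Initially $p_i'=q_i'=w$, and $\rho_j=\sqrt{u_j^2+w^2}$ for $j\ge1$. We choose $o_0$ and $o_m$ so that this point satisfies (10).

Let $\mathcal L$ be the direction space of (10), and let $J$ exchange the members of every pair. On $\mathcal L$, the sum of the products of all pairs equals $\sum_{j=0}^m(\Delta\rho_j^2-\Delta u_j^2)=0$. Polarization gives $J\mathcal L\subseteq\mathcal L^\perp$, and a dimension count gives equality.

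Take (10) as the primal constraints, and take the image of the initial point under $J$ as the cost vector and initial dual slack. We call this the main block. Add $n-2(m+S^2)$ *idle* variables, fixed by $x_i=w$, with cost and initial slack $w$.

By symmetry and the uniqueness of the solution of (2), every iterate has $s=Jx$ on the main block, and all drivers are equal. Each pair thus accounts for two equal coordinates of $v$.

For a gate, write $v_j=\sqrt{p_jq_j}$ and $h_j=h(v_j)$. If $v_*$ is the common coordinate of the drivers, put $v_0=Sv_*$ and $h_0=Sh(v_*)$. Let $a_j=u_j/\rho_j$ and $\kappa_j=v_j/\rho_j$, so that $a_j^2+\kappa_j^2=1$. For $0\le j\le m$, system (2) gives

$$\Delta u_{j+1}=\Delta\rho_j=a_j\Delta u_j+\kappa_jh_j,\tag{11}$$

$$\Delta p_j=\frac{p_j\Delta u_j}{\rho_j}+\kappa_jh_j,\qquad \Delta q_j=-\frac{q_j\Delta u_j}{\rho_j}+\kappa_jh_j.\tag{12}$$

Let $H\ge2w$ satisfy $mH^2\le\varepsilon_0^2S^2$, where $\varepsilon_0$ is a small constant that is chosen last. We use the condition

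$$h(v_j/2)\le H\qquad(1\le j\le m).\tag{13}$$

We join the iterates by segments and parametrize this path by *time*, the accumulated step size. Put $\gamma_1=\min\{\gamma,\frac12\}$.

**Lemma 4.** *There are positive constants $t_0\le\frac14$, $\omega<1$ and $C_0\ge1$, independent of the offsets and of the initial $u_1$, such that the following holds for $U=C_0S$ and all small $\varepsilon_0$. Suppose that an iterate is reached by time $t_0$, and that (13) holds there and at all earlier iterates. Then, at this iterate:*

1. *$\Psi>\tau$, $|a_0|\le\frac14$, and $v_j,|h_j|\le H$ for all gates.*
2. *$|\Delta u_j|,|\Delta\rho_j|\le U$ for $0\le j\le m$, and $\Delta u_1\le-2\omega U$.*
3. *The variables of gate $j$ decrease at relative rate at most $U/\rho_j+2$, and all other variables at relative rate at most $1/t_0$.*
4. *The step size satisfies $\alpha\ge\min\{\gamma_1\bar\alpha,t_0\}\ge\frac{\gamma_1}2\min\{\rho_1/U,\dots,\rho_m/U,t_0\}$.*

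**Proof.** We consider the path up to this iterate and along its search line for a further time at most $t_0$. By concavity, each gate coordinate $v_j$ grows at rate at most $H$. So $v_j\le w+2t_0H\le H$. With (1) and (13), this gives $|h_j|\le H$.

Suppose that, at some iterate, all driver and idle variables lie in $[w_1,5w/4]$. The main block is decoupled from the idle variables, so on that block

$$\|d_x\|^2+\|d_s\|^2=8\sum_{j=0}^mh_j^2\le CS^2.\tag{14}$$

The $S^2$ drivers are equal, so each driver variable changes at rate at most $C$. The same holds for the idle variables, where $d_{xi}=0$.

By induction, for a small constant $t_0$, all these variables stay within $\min\{w-w_1,w/4\}$ of $w$. This gives $|a_0|\le\frac14$. Since $m\le\varepsilon_0^2n$, (9) gives $\Psi\ge(n-2m)\psi(w_1)>\tau$. Part 1 follows.

By (11) and the Cauchy–Schwarz inequality, $\Delta\rho_j^2\le\Delta\rho_{j-1}^2+h_j^2$ for $j\ge1$. Hence $|\Delta\rho_j|\le|\Delta\rho_0|+\varepsilon_0S$, and

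$$|\Delta\rho_0-\kappa_0h_0|\le\tfrac14\big(|\Delta\rho_0|+\varepsilon_0S\big).$$

Since $-CS\le\kappa_0h_0\le-cS$, part 2 follows.

For the gates, part 3 follows from (12) and $-h_j<v_j$. For the other variables it holds when $t_0$ is small.

Finally, let $\alpha\le\min\{\gamma_1\bar\alpha,t_0\}$. For a driver or idle coordinate, both $h(v_i(\alpha))$ and $v_i'(\alpha)$ are at most $-c$. Together these coordinates contribute at most $-cS^2$ to (4).

For a gate coordinate, $v_i/2\le v_i(\alpha)\le H$, so $|h(v_i(\alpha))|\le H$. By concavity,

$$\frac{v_i(2\alpha)-v_i(\alpha)}\alpha\le v_i'(\alpha)\le h(v_i).$$

Hence $|v_i'(\alpha)|\le3\max\{|d_{xi}|,|d_{si}|\}$. By (14), the gates contribute at most $CH\sqrt m\,S\le C\varepsilon_0S^2$ to (4).

Thus $f'(\alpha)<0$, which proves the first inequality of part 4. The second follows from part 3. ∎

**Lemma 5.** *If a step of size $\alpha$ changes $\rho_j$ by at least $r\rho_j$, where $0<r\le1$, then*

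$$v_j^+\le(1-r^2/12)\,v_j+2\alpha|h_j|.$$

**Proof.** Put $X=p_j^+/p_j$, $Y=q_j^+/q_j$ and $k=\alpha h_j/v_j$. Then $(X+Y)/2=1+k$, and

$$(v_j^+/v_j)^2=(1+k)^2-(X-Y)^2/4.$$

The ratio $\rho_j^+/\rho_j$ lies between $X$ and $Y$, so $|X-Y|/2\ge r-|k|$. If $|k|\le r/2$, this gives $v_j^+/v_j\le1+k-r^2/12$. Otherwise $v_j^+/v_j\le1+|k|\le1-r^2/12+2|k|$. ∎

### 5.2. Counting the iterates

In this subsection we multiply time by $U$, and put $T=Ut_0$ and $g=H/U\le\varepsilon_0/\sqrt m$. We assume that the path reaches time $T$ and that (13) holds at all iterates up to that time.

On $[0,T]$, each gate coordinate $v_j$ then grows at rate at most $g$, and $u_1$ decreases with speed at least $2\omega$. Each step lasts at least $\frac{\gamma_1}2\min\{\rho_1,\dots,\rho_m,T\}$. Define the constants

$$\zeta=\frac{\omega\gamma_1}8,\qquad \eta=\frac\zeta{12},\qquad \chi=\frac{\zeta^2}{192},\qquad C_1=\max\Big\{\frac{42}{\omega\chi},\frac{2\eta}{\omega t_0}\Big\}.$$

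Let $B$ be a large integer, and let $m=BL$ with $L\ge2$. Put

$$Q=2^B/\eta,\qquad W_i=\tfrac12\omega TQ^{-i},\qquad \ell_i=2^{-B}W_i\qquad(i\ge-1).$$

Thus $W_{i+1}=\eta\ell_i$. For $0\le i<L$, the gates $iB+1,\dots,iB+B$ form *level* $i$, with input $z_i=u_{iB+1}$. For indices below $m$ we set

$$o_{iB+k}=2^{B-k}\ell_i\qquad(1\le k\le B),$$

and we start with $z_0=W_0$. These offsets sum to at most $W_i-\ell_i$ within level $i$. Their sum over all levels $\ge i$ is therefore at most $W_i$.

A *passage of level $i$* is a closed interval $I\subseteq[0,T]$ during which:

- (a) $z_i$ stays in $[-W_i,W_i]$ and goes from one endpoint to the other;
- (b) each gate of a level $k<i$ has $|u_j|\ge\ell_k/2$ and $v_j\le C_1g\ell_{k-1}$;
- (c) each gate of a level $k\ge i$ has $v_j\le C_1g\ell_{i-1}$.

**Lemma 6.** *Let $B$ be large enough, and let $\varepsilon_0$ be small enough in terms of $B$. For $i\le L-2$, every passage of level $i$ has an iterate in its interior and contains $2^{B-1}$ disjoint passages of level $i+1$.*

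**Proof.** Let $I$ be the passage, and write $z=z_i$ and $\ell=\ell_i$. Call the gates of levels greater than $i$ *deep*. Let $D(z)$ be the distance from $z$ to the odd multiples of $\ell$.

*Step 1: positions.* Put $F_1(z)=z$ and $F_{k+1}=|F_k|-2^{B-k}\ell$. For $|z|\le W_i$ and $k\ge2$, the number $|F_k(z)|$ is the distance from $z$ to the odd multiples of $2^{B-k+1}\ell$. Hence $|F_{B+1}|=D$, and $|F_k|\ge\ell-D$ for $k\le B$. Since $0\le\rho_j-|u_j|\le v_j$, condition (c) gives

$$|u_{iB+k}-F_k(z)|\le BC_1gQ\ell\le\eta\ell\qquad(1\le k\le B+1).\tag{15}$$

Next, $\rho_{j+1}^2=(\rho_j-o_j)^2+v_{j+1}^2$. By induction and the triangle inequality, every deep gate satisfies

$$\big|\rho_j-|z_{i+1}|\big|\le W_{i+1}+\Big(\sum_{l\text{ deep}}v_l^2\Big)^{1/2}\le\eta\ell+C_1\varepsilon_0Q\ell .$$

Consequently,

$$|\rho_j-D(z)|\le3\eta\ell\qquad\text{for every deep gate }j.\tag{16}$$

*Step 2: speed.* By (b), the gates of earlier levels have $\kappa_j\le2C_1Qg$. For these gates,

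$$\prod|a_j|\ge1-\sum\kappa_j^2\ge1-(2C_1Q\varepsilon_0)^2,\qquad \sum\kappa_jg\le2C_1Q\varepsilon_0^2,$$

and the signs of the $a_j$ are constant on $I$. By (11), on all steps that start in $I$, the input $z$ moves in one direction with speed at least $\omega$.

Within $I$, no step moves $z$ by $3\ell$ or more. Such a step would pass three consecutive multiples of $\ell$, where $D$ alternates between $0$ and $\ell$. This contradicts (16), because $\rho_j$ is an affine function of $z$ along the step. In particular, $I$ has an iterate in its interior.

Let $P\in[0,2^{B+1}]$ be the distance of $z$ from its initial value in $I$, divided by $\ell$. The first iterate in $I$ has $P<3$. From then on, $P$ increases at rate at least $\omega/\ell$.

*Step 3: contraction.* Consider a stretch $P_0\le P\le P_0+7$ of $I$, with $P_0\ge3$. There is a moment with $P_0+3\le P\le P_0+4$ and $D=\ell/2$. A step containing this moment lies within the stretch.

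We claim that $D$ varies by at least $\zeta\ell$ during this step. Otherwise $D$ stays within $\zeta\ell$ of $\ell/2$, and $z$ moves by less than $\zeta\ell$. By (b), (15) and (16), every gate then has $\rho_j\ge\ell/4$ at the start of the step. So the step lasts at least $\gamma_1\ell/8$ and moves $z$ by at least $\omega\gamma_1\ell/8=\zeta\ell$, a contradiction.

By (16), this step changes each deep $\rho_j$ by at least $\zeta\ell/2\ge\zeta\rho_j/4$. The stretch lasts at most $7\ell/\omega$, so Lemma 5 gives

$$v_j(\text{end of stretch})\le(1-\chi)\,v_j(\text{start of stretch})+14g\ell/\omega .$$

Apply this to consecutive stretches starting at $P=3$, and put $k_*=\lceil\chi^{-1}\log(2Q)\rceil=O(B)$. Whenever $P\ge3+7k_*$, every deep gate satisfies

$$v_j\le(1-\chi)^{k_*}C_1gQ\ell+\frac{14g\ell}{\omega\chi}+\frac{7g\ell}\omega\le C_1g\ell.\tag{17}$$

*Step 4: new passages.* The input $z$ crosses $2^B$ odd multiples of $\ell$. For large $B$, at least $2^{B-1}$ of them have $P\ge4+7k_*$. Around each of these, consider the time interval on which $D\le\ell/4$.

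On this interval (17) holds. By (15), the gates of level $i$ have $|u_j|\ge\ell/2$, and $z_{i+1}$ goes from one side of $[-\eta\ell,\eta\ell]$ to the other. So a subinterval is a passage of level $i+1$. These subintervals are disjoint. ∎

**Corollary 7.** *Let $B$ and $\varepsilon_0$ be as in Lemma 6. If (13) holds at every iterate with accumulated step size at most $t_0$, then the inner loop has at least $2^{(B-1)(L-2)}$ iterations.*

**Proof.** By Lemma 4, the loop cannot stop before time $T$. If it never reaches that time, it is infinite. Otherwise $z_0$ goes from $W_0$ to $-W_0$ by time $T/2$, while $v_j\le H\le C_1g\ell_{-1}$ for all gates. This is a passage of level $0$.

Lemma 6 now yields $2^{(B-1)(L-2)}$ disjoint passages of level $L-2$, each with an iterate in its interior. ∎

**Theorem 8.** *Let $0<\gamma\le1$, and let $\psi$ be a kernel with $M:=1+|\psi'(0+)|<\infty$. For every $n\ge CM^2$ there are a problem with $n$ variables and a starting point on its central path for which the first inner loop of Algorithm 1 has at least $\exp(cn/M^2)$ iterations.*

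**Proof.** Fix $B$ and $\varepsilon_0$ as in Lemma 6. Take

$$H=\max\{2w,M\},\qquad S=\lfloor\sqrt n/2\rfloor,\qquad L=\Big\lfloor\frac{\varepsilon_0^2S^2}{BH^2}\Big\rfloor.$$

Then $2(m+S^2)\le n$, and (13) always holds. Apply Corollary 7. ∎

For example, the finite barrier $\frac{t^2-1}2+\frac{e^{\sigma(1-t)}-1}\sigma$ of [2] has $M=1+e^\sigma$. For Algorithm 1 with this kernel, a polynomial bound therefore requires $\sigma\ge\frac12\log\frac n{\log n}-O(1)$. So the logarithmic order of $\sigma$ used in [2] cannot be lowered under this line search.

### 5.3. Small positive weights

For $\lambda>0$ the function $h$ is unbounded, so (13) must be verified. By Lemma 1, it holds with a constant $H\ge2w$ as long as all gates have $v_j\ge2\sqrt\lambda$. We fix this $H$, return to the original time scale, and put $\ell_*=\ell_{L-1}/2$.

At every feasible point, any two gates $j<l$ satisfy

$$\rho_j+\rho_l\ge o_j-\sum_{j<k<l}o_k\ge\ell_*.\tag{18}$$

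The first inequality follows from $\rho_{j+1}\ge o_j-\rho_j$ and $\rho_{k+1}\ge\rho_k-o_k$. For the second, if gate $j$ has level $i$, then the middle expression is at least $\ell_i-W_{i+1}$.

**Lemma 9.** *Let $\gamma<1$ and $\ell_*\le1$, and let $S$ be large enough. If $2\sqrt\lambda\le\ell_*S^{-20}$, then all gates have $v_j\ge\ell_*S^{-20}$ at every iterate reached by time $t_0$.*

**Proof.** Put $\nu=\ell_*S^{-17}$. Suppose that the assertion fails, and let step $k_1$ be the first that takes some gate coordinate $v_j$ below $\nu S^{-3}$. Lemma 4 applies up to the start of this step. Let $k_0\le k_1$ be the last step that starts with $v_j\ge\nu$. We consider only the steps $k_0,\dots,k_1$.

Each of them has $v_j^+<\nu$ and $\nu S^{-3}\le v_j\le C\nu$. So $h_j\ge\frac12$, and (5) gives

$$\alpha\le C\nu S^3\ \text{ in every step},\qquad \alpha\le C\nu\ \text{ in step }k_0.\tag{19}$$

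By parts 3 and 4 of Lemma 4, a variable that determines $\bar\alpha$ belongs to a gate $l$ with $\rho_l\le CS\alpha\le C\nu S^4<\ell_*/4$.

We show that $l=j$ in every step. Suppose first that $\rho_j\ge\ell_*/2$ at the start of step $k_0$. Then $r:=\alpha U/\rho_j\le\frac12$, and $\alpha h_j/v_j\ge2r$. By (12), both $p_j^+/p_j$ and $q_j^+/q_j$ are at least $1-r$. The larger is at least $1+2r$. Hence $v_j^+\ge v_j$, which is false.

So $\rho_j<\ell_*/2$, and (18) forces $l=j$. After the step we still have $\rho_j\le CS\alpha<\ell_*/2$, so the conclusion propagates to all the steps. Thus each of them has

$$\rho_j\le CS\alpha,\qquad \kappa_j\ge cS^{-7},\qquad \min\{\Delta p_j,\Delta q_j\}<0.\tag{20}$$

Following (11) around the cycle gives $\Delta u_j=\Lambda\Delta\rho_j+\beta$. Here $\Lambda=\prod_{l\ne j}a_l$ contains the factor $a_0$, so $|\Lambda|\le\frac14$. The number $\beta$ is a sum of $m$ terms $\kappa_lh_l$ with $l\neq j$, each multiplied by some of the $a_k$ with $k\ne j$. Combining this relation with (2), we obtain

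$$\Delta p_j=\frac{2\big(\beta p_j+(1+\Lambda)v_jh_j\big)}{(1-\Lambda)p_j+(1+\Lambda)q_j},\qquad \Delta q_j=\frac{2\big(-\beta q_j+(1-\Lambda)v_jh_j\big)}{(1-\Lambda)p_j+(1+\Lambda)q_j}.\tag{21}$$

By (20), one of these is negative. Hence $|\beta|\ge c\kappa_j\ge cS^{-7}$.

Now compare the starts of two consecutive steps. For $l\ne j$, including $l=0$, we have $\rho_l\ge\ell_*/2$ and $|\kappa_lh_l|\le CS$ at both points. The quantities $u_l$ and $\rho_l$ change by at most $CS\alpha$. By (14) and Lemma 1, $v_lh_l$ changes by at most $CS^2\alpha$.

Therefore $a_l$ changes by at most $CS\alpha/\ell_*$, and $\kappa_lh_l$ by at most $CS^2\alpha/\ell_*$. Since $m\le S^2$, the change in $\beta$ is at most $CS^6\alpha/\ell_*\le CS^{-8}$.

So $\beta$ keeps its sign. We treat $\beta>0$; the other case follows by exchanging the roles of $p_j$ and $q_j$. By (20) and (21), $p_j$ increases and $\Delta q_j<0$ in all the steps.

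At the start of step $k_0$, (19) and (20) give $p_j\ge v_j^2/(2\rho_j)\ge c\nu/S$. At the start of step $k_1$, (12) gives $q_jU>v_j/2$, that is, $v_j>p_j/(2U)\ge c\nu S^{-2}$. By (5), this step ends with $v_j^+\ge c\nu S^{-2}>\nu S^{-3}$, a contradiction. ∎

**Theorem 10.** *Let $\gamma<1$ and $0<\xi<\frac12$. There is a constant $c>0$, depending on $\xi$, $\theta$, $\gamma$ and $\tau_0$, such that*

$$K(n,\lambda)\ge c\min\{\lambda^{-1/2+\xi},e^{cn}\}\qquad(0\le\lambda\le1).$$

*This many iterations are needed in the first inner loop of a run started on the central path.*

**Proof.** For $\lambda=0$ the minimum is read as $e^{cn}$, and Theorem 8 applies. Let $\lambda>0$. Choose $B$ so large that Lemma 6 holds and $2^{B-1}\ge Q^{1-\xi}$, and then fix $\varepsilon_0$. Put

$$L=\Big\lfloor\min\Big\{c'n,\ \frac{\log(1/\lambda)}{2(1+\xi)\log Q}\Big\}\Big\rfloor,\qquad m=BL,\qquad S=\big\lceil H\sqrt m/\varepsilon_0\big\rceil,$$

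where the constant $c'$ is small enough that $2(m+S^2)\le n$.

If $L$ is below a fixed constant, the assertion holds for small $c$, since the start $v=we$ requires at least one iteration. So let $L$ be large. Then $S$ is large, $\ell_*\le CSQ^{-L}\le1$, and

$$\ell_*S^{-20}\ge cL^{-10}Q^{-L}\ge2Q^{-(1+\xi)L}\ge2\sqrt\lambda .$$

By Lemma 9, condition (13) holds up to time $t_0$. Corollary 7 gives at least $cQ^{(1-\xi)L}$ iterations. The result follows from $\frac{1-\xi}{2(1+\xi)}\ge\frac12-\xi$. ∎

Theorems 2 and 10 together give the following.

**Corollary 11.** *Let $\gamma<1$ and $\lambda_n\in(0,1]$. Then $K(n,\lambda_n)$ is polynomially bounded in $n$ if and only if $1/\lambda_n$ is. If $\log(1/\lambda_n)/\log n\to\infty$ and $\log(1/\lambda_n)=o(n)$, then*

$$K(n,\lambda_n)=\lambda_n^{-1/2+o(1)}.$$

## 6. CONCLUSION

Under a line search with a fraction-to-the-boundary safeguard, the trigonometric barrier term can be removed without losing convergence. Polynomial complexity survives exactly for weights that are at least inverse polynomial in $n$, and the optimal exponent of $1/\lambda$ is $1/2$.

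Theorems 2 and 8 also cover $\gamma=1$, whereas our proofs of Theorems 3 and 10 require $\gamma<1$. The lower bounds rely on long steps and make no claim about short-step rules. We have not shown that the factor $n^{3/4}$ is optimal, and we have no upper bound on $K(n,0)$ in terms of $n$ alone.
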